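# A lower bound for the local convergence of the nonmonotone MBFGS algorithm on ill-conditioned convex objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone MBFGS algorithm of Liu, Yao and Wei is asymptotically superlinear. We study how the onset of fast convergence depends on the condition number $\kappa$ of the Hessian at the solution. Errors are measured in the norm of that Hessian, the Hessian is Lipschitz in this norm with a fixed constant, and the initial matrix has small relative error. BFGS then halves the error at every step in a ball whose radius is independent of $\kappa$. We prove that for MBFGS the worst-case radius has exact order $\kappa^{-1/2}$.

From any small distance $r\gg\kappa^{-1/2}$, suitable initial data make the error stagnate for $\Omega(r\sqrt\kappa)$ iterations, although every unit step is accepted. The examples are separable functions of two variables. The lower bound needs linesearch parameters $M_0\ge1$ and $\epsilon_1<1/4$, and either $0<p<1$ or $\epsilon_2>1/2$. The delay has the largest possible order among runs that satisfy a Wolfe curvature condition and whose squared step lengths sum to $O(r^2)$.

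*MSC:* 90C30; 90C53; 65K05

*Keywords:* MBFGS algorithm; Nonmonotone linesearch; Local convergence; Condition number; Lower bound

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

with $f$ twice continuously differentiable and uniformly convex. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm.

The MBFGS method of Wei et al. [2,3] takes steps $s_k=-\alpha_kB_k^{-1}g_k$ and uses the update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*}, \tag{1.2}$$

$$y_k^*=y_k+A_ks_k,\qquad A_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}. \tag{1.3}$$

The choice $y_k^*=y_k$ gives BFGS. The term $A_ks_k$ is meant to improve the curvature estimate along $s_k$. Liu, Yao and Wei [1] combine this update with the GLL linesearch [4], in the form due to Han and Liu [5]:

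$$f_{k+1}\le\max_{0\le j\le\min\{k,M_0\}}f_{k-j}+\epsilon_1g_k^Ts_k, \tag{1.4}$$

$$g_{k+1}^Ts_k\ge\max\{\epsilon_2,\,1-\|s_k\|^p\}\,g_k^Ts_k. \tag{1.5}$$

We allow $\epsilon_1\in(0,\frac12)$, $\epsilon_2\in(0,1)$, $p<1$ and any integer $M_0\ge0$. The paper [1] gives global and superlinear convergence theorems and reports performance comparable to BFGS. It does not estimate when fast convergence begins.

For BFGS such estimates are now available. Building on the local theory of Broyden, Dennis and Moré [6], Jin and Mokhtari [7] obtained the rate $k^{-k/2}$ from a good initial point and matrix. The local rate of Rodomanov and Nesterov [8] sets in after a number of steps that is logarithmic in the condition number. Affine-invariant global bounds are proved in [9]. We ask whether the theorems of [1] can be improved in the same way.

Let $x^*$ be the minimizer, let $G=\nabla^2f(x^*)$, and let $\kappa$ be the condition number of $G$. Put

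$$\|s\|_G=(s^TGs)^{1/2},\qquad r_k=\|x_k-x^*\|_G,\qquad \tilde B=G^{-1/2}BG^{-1/2}.$$

Suppose that the Hessian is Lipschitz in this norm with a fixed constant, and that $\tilde B_0$ is close to $I$. We show that MBFGS converges fast from the first step if $r_0\sqrt\kappa$ is small (Theorem 3.2).

Our main result, Theorem 4.5, shows that this restriction is necessary. Let $M_0\ge1$ and $\epsilon_1<\frac14$, and let $0<p<1$ or $\epsilon_2>\frac12$. If $r_0$ is small but $r_0\sqrt\kappa$ is large, suitable initial data make MBFGS stagnate for $\Omega(r_0\sqrt\kappa)$ unit steps. From the same data, BFGS reaches any given relative accuracy in a number of steps independent of $\kappa$.

It is known that a correction along $s_k$ is not invariant under linear changes of variables; see [10] on the choice of the correction direction. Our results measure the cost of this. The closest lower bound in spirit is Powell's analysis of unit-step BFGS and DFP on quadratics in two variables [11]. On quadratics, however, $A_k=0$. Cyclic constructions show that BFGS can fail on nonconvex functions [12,13]. Recent examples concern the nonconvergence of DFP [14] and the asymptotic Q-order of BFGS [15]. Here the objective need not be fitted to the orbit, since a nonzero third derivative in the stiff variable is enough.

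Section 2 states the algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 compares the methods and records the limits of the results.

## 2. The algorithm

We call a step *admissible* if it satisfies (1.4) and (1.5). As the superlinear analysis in [1] requires, the unit step is tried first.

**Algorithm 2.1 (Nonmonotone MBFGS).**

*Step 0:* Take $x_0$ and a symmetric positive definite $B_0$, and put $k=0$.

*Step 1:* Terminate if $g_k=0$.

*Step 2:* Put $s_k=-\alpha_kB_k^{-1}g_k$, with $\alpha_k=1$ if this is admissible and with any admissible $\alpha_k>0$ otherwise.

*Step 3:* Put $x_{k+1}=x_k+s_k$, compute $B_{k+1}$ from (1.2) and (1.3), increase $k$, and return to Step 1.

Write $\rho_k=-g_k^Ts_k$ and $G_k(w)=\nabla^2f(x_k+ws_k)$. Taylor's formula gives

$$s_k^Ty_k^*=2\int_0^1w\,s_k^TG_k(w)s_k\,dw,\qquad A_k\|s_k\|^2=\int_0^1(2w-1)\,s_k^TG_k(w)s_k\,dw. \tag{2.1}$$

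In particular every $B_k$ is positive definite. We also use the standard identities

$$\operatorname{Tr}B_{k+1}=\operatorname{Tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|y_k^*\|^2}{s_k^Ty_k^*},\qquad \det B_{k+1}=\frac{s_k^Ty_k^*}{s_k^TB_ks_k}\det B_k. \tag{2.2}$$

## 3. Local convergence

**Assumption (A).** For all $x,x'\in\mathbb R^n$,

$$\|G^{-1/2}(\nabla^2f(x)-\nabla^2f(x'))G^{-1/2}\|\le L\|x-x'\|_G.$$

**Lemma 3.1.** *Under Assumption (A), $\|G^{-1/2}(y_k^*-y_k)\|\le\frac16L\sqrt\kappa\,\|s_k\|_G^2$.*

**Proof.** The second integral in (2.1) is unchanged if $G_k(\frac12)$ is subtracted from $G_k(w)$. Hence $|A_k|\,\|s_k\|^2\le\frac16L\|s_k\|_G^3$. Now use $\|G^{-1/2}s_k\|\,\|s_k\|_G\le\sqrt\kappa\,\|s_k\|^2$. □

In the next two proofs we multiply $s_k$ and $x_k-x^*$ by $G^{1/2}$, multiply $g_k,y_k,y_k^*$ by $G^{-1/2}$, and replace $B_k$ by $\tilde B_k$, keeping the same names. Formulas (1.2) and (2.2) are unchanged. The first proof is the classical local argument [6,7] with the potential of Byrd and Nocedal [16]. We only add the dependence on $\kappa$.

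**Theorem 3.2.** *Let Assumption (A) hold. There is $c_1>0$, depending only on $n,\epsilon_1,\epsilon_2$, with the following property. If*

$$\|\tilde B_0-I\|\le c_1,\qquad Lr_0\sqrt\kappa\le c_1,$$

*then Algorithm 2.1 takes only unit steps, and*

$$r_k\le\tfrac12r_{k-1},\qquad r_k\le(4k)^{-k/2}r_0\qquad(k\ge1). \tag{3.1}$$

*For BFGS the same holds with $Lr_0\le c_1$ in place of $Lr_0\sqrt\kappa\le c_1$.*

**Proof.** Put $R_k=Lr_k\sqrt\kappa$, or $R_k=Lr_k$ for BFGS. Suppose that $\|B_k-I\|\le\beta$ and $R_k\le\beta$. The unit step is then $-(x_k-x^*)+O(\beta r_k)$, and it gives

$$r_{k+1}=O(\beta)r_k,\qquad f_k-f_{k+1}=(\tfrac12+O(\beta))\rho_k,\qquad g_{k+1}^Ts_k=O(\beta)\rho_k.$$

Fix $\beta\le\frac14$ so small that this step is admissible and $r_{k+1}\le r_k/2$. By Lemma 3.1, both $\|y_k-s_k\|$ and $\|y_k^*-s_k\|$ are at most $2R_k\|s_k\|$.

Let $q=s_k^TB_ks_k/\|s_k\|^2\in[\frac34,\frac54]$ and $\nu_k=\|(B_k-I)s_k\|/\|s_k\|$. Then

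$$\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}-1-\ln q=\frac{\nu_k^2-(q-1)^2}{q}+(q-1-\ln q)\ge\frac{\nu_k^2}4.$$

For $\psi(B)=\operatorname{Tr}B-\ln\det B-n\ge0$, the identities (2.2) therefore give

$$\psi(B_{k+1})\le\psi(B_k)-\tfrac14\nu_k^2+CR_k.$$

Inductively, $R_k\le2^{-k}c_1$ and $\psi(B_k)=O(c_1)$. For small $c_1$ this preserves $\|B_k-I\|\le\beta$. It also gives $\sum\nu_k^2=O(c_1)$.

Since $g_{k+1}=(y_k-s_k)-(B_k-I)s_k$, we have $r_{k+1}\le C(R_k+\nu_k)r_k$. Thus $\sum(r_{k+1}/r_k)^2\le\frac14$ for small $c_1$, and the arithmetic–geometric mean inequality gives (3.1). □

The next theorem limits the length of a stagnation outside this region. It uses Powell's trace and determinant technique [17].

**Theorem 3.3.** *Let Assumption (A) hold, with $Lr_0\le\frac14$ and $\|\tilde B_0-I\|\le\frac12$. Suppose that $N$ steps of MBFGS, with any positive stepsizes, satisfy*

$$\rho_k\le Ks_k^Ty_k\quad(k<N),\qquad \sum_{k<N}\|s_k\|_G^2\le Kr_0^2, \tag{3.2}$$

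*and that $r_0/K\le r_k\le2r_0$ for $k\le N$. Then $N\le C(1+Lr_0\sqrt\kappa)$, where $C$ depends only on $n$ and $K$.*

**Proof.** Put $R=Lr_0\sqrt\kappa$. We may assume $N\ge\max\{1,R\}$. Along the steps the transformed Hessian lies between $\frac12I$ and $\frac32I$. Hence

$$s_k^Ty_k^*\ge\tfrac12\|s_k\|^2,\qquad \rho_k\le\tfrac32K\|s_k\|^2,\qquad \|g_k\|\ge\frac{r_0}{2K}.$$

Lemma 3.1 gives $\|y_k^*\|^2/s_k^Ty_k^*\le C(1+L^2\kappa\|s_k\|^2)$. Summing the trace identity, we obtain

$$\operatorname{Tr}B_N+\sum_{k<N}\frac{\alpha_k\|g_k\|^2}{\rho_k}\le C(N+R^2).$$

In particular $\det B_N\le(CN^2)^n$. Also

$$\frac{\det B_{k+1}}{\det B_k}=\frac{s_k^Ty_k^*}{\alpha_k\rho_k}\ge\frac1{3K\alpha_k}.$$

So the geometric mean $\bar\alpha$ of $\alpha_0,\dots,\alpha_{N-1}$ is at least $1/C$. Finally,

$$N^2\bar\alpha\le\Big(\sum_{k<N}\rho_k\Big)\Big(\sum_{k<N}\frac{\alpha_k}{\rho_k}\Big)\le C(N+R^2),$$

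which gives the bound. □

When $Lr_0\le\frac14$, every monotone Wolfe run ($M_0=0$, $p=0$) satisfies (3.2) with $K=K(\epsilon_1,\epsilon_2)$. Indeed, $f_k\le f_0$ gives $r_k\le2r_0$. We then have $\|s_k\|_G^2\le4\rho_k$, $\epsilon_1\sum\rho_k\le\frac34r_0^2$ and $s_k^Ty_k\ge(1-\epsilon_2)\rho_k$.

## 4. Lower bounds

**Assumption (B).**

(i) The objective is

$$f(x)=\phi(x^{(1)})+\frac{(x^{(2)})^2}{2\kappa},\qquad x\in\mathbb R^2,\quad\kappa\ge1.$$

Here $\phi\in C^\infty(\mathbb R)$ is fixed, $\phi''$ lies between two positive constants, $\phi'''$ is bounded, and

$$\phi(0)=\phi'(0)=0,\qquad\phi''(0)=1,\qquad\phi'''(0)\ne0.$$

(ii) $M_0\ge1$ and $\epsilon_1<\frac14$, and either $0<p<1$ or $\epsilon_2>\frac12$.

An example is $\phi(u)=\frac12(u^2+u-\sin u)$. We have $x^*=0$ and $G=\operatorname{diag}(1,1/\kappa)$. Assumption (A) holds with $L=\sup|\phi'''|$ for every $\kappa$.

The mechanism is as follows. On a step nearly parallel to the first axis, $A_k$ records the third derivative of $\phi$. The term $A_ks_k$ transfers part of it to the second coordinate, where the true curvature is tiny. In our runs two such steps undo what the matrix learns from a third step, and this cycle repeats.

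Replacing $f(x)$ by $\beta^{-2}f(\beta x)$ rescales the unit-step iterates. It preserves the matrices $B_k$, condition (1.4), and the ratios $g_{k+1}^Ts_k/g_k^Ts_k$. In (1.5) we shall use $\|s_k\|$ only through the fact that certain steps can be made arbitrarily short. We may therefore assume $\phi'''(0)=6$.

Let $\delta,\tau>0$ satisfy $\kappa=100/(\tau\delta^2)$, and introduce coordinates by $x=(\delta u,10v)$. Then

$$\delta^{-2}f=\delta^{-2}\phi(\delta u)+\tfrac12\tau v^2.$$

The gradient of this function in $(u,v)$ is $(\pi(u),-e)$, where

$$e=-\tau v,\qquad \pi(u)=u\int_0^1\phi''(w\delta u)\,dw=u+3\delta u^2+O(\delta^2|u|^3).$$

The error is given by

$$r_k^2=\frac{\delta^2}{\tau}(e_k^2+\tau u_k^2). \tag{4.1}$$

Let $H_k$ be the inverse of $\delta^{-2}\operatorname{diag}(\delta,10)B_k\operatorname{diag}(\delta,10)$, which is the matrix $B_k$ in these coordinates. Write step $k$ in $(u,v)$ as $\sigma_k\ell_k$, with $\ell_k=(1,t_k)^T$. Thus

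$$u_{k+1}=u_k+\sigma_k,\qquad e_{k+1}=e_k-\tau\sigma_kt_k.$$

Define

$$W_k=(-t_k,1)H_k(-t_k,1)^T,\qquad P_{k+1}=\pi(u_{k+1})-e_{k+1}t_k,$$

$$\gamma_k=2\int_0^1w\,\phi''(\delta u_k+w\delta\sigma_k)\,dw+\tau t_k^2,\qquad \vartheta_k=\int_0^1w(1-w)\,\phi'''(\delta u_k+w\delta\sigma_k)\,dw,$$

$$\zeta_k=-\frac1{\gamma_k}\Big(\tau t_k+\sigma_k\vartheta_k\frac{100\,\delta t_k}{\delta^2+100t_k^2}\Big). \tag{4.2}$$

For bounded arguments, $\vartheta_k=1+O(\delta)$ and $\gamma_k=1+\delta(2u_k+4u_{k+1})+O(\delta^2+\tau)$.

**Lemma 4.1.** *Let $\sigma_k\ne0$ and $D=t_{k+1}-t_k$. The unit MBFGS step at iteration $k+1$ is $\sigma_{k+1}\ell_{k+1}$ if and only if*

$$\sigma_{k+1}D=W_k(e_{k+1}-\zeta_kP_{k+1}), \tag{4.3}$$

$$\sigma_{k+1}(1-\zeta_kD)=-P_{k+1}/\gamma_k. \tag{4.4}$$

*In that case*

$$W_{k+1}=D^2/\gamma_k+W_k(1-\zeta_kD)^2. \tag{4.5}$$

*Moreover, let $u_0,e_0,\sigma_0,t_0$ and $W_0>0$ be given, with $\sigma_0Q<0$ for $Q=\pi(u_0)-e_0t_0$. These are the data of a unit step for the positive definite matrix*

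$$H_0=-\frac{\sigma_0}{Q}\ell_0\ell_0^T+W_0zz^T,\qquad z=(0,1)^T+\frac{e_0}{Q}\ell_0. \tag{4.6}$$

**Proof.** Integration by parts in (2.1) gives $A_k=\delta^3\sigma_k\vartheta_k/(\delta^2+100t_k^2)$. In the new coordinates $y_k^*$ becomes

$$\hat y=\big(\pi(u_{k+1})-\pi(u_k)+A_k\sigma_k,\ \ \sigma_kt_k(\tau+100A_k/\delta^2)\big)^T.$$

By (2.1), $\ell_k^T\hat y=\sigma_k\gamma_k$. By (4.2), the second component of $\hat y$ is $-\sigma_k\gamma_k\zeta_k$. For later use we note the consequence

$$\gamma_k(1+\zeta_kt_k)=\frac{\pi(u_{k+1})-\pi(u_k)}{\sigma_k}+A_k. \tag{4.7}$$

The inverse form of (1.2) gives $H_{k+1}\hat y=\sigma_k\ell_k$ and $(-t_k,1)H_{k+1}(-t_k,1)^T=W_k$. The vectors $\hat y$ and $(-t_k,1)^T$ are independent, so these conditions determine the symmetric matrix $H_{k+1}$. Hence

$$H_{k+1}=\gamma_k^{-1}\ell_k\ell_k^T+W_kz_kz_k^T,\qquad z_k=(0,1)^T+\zeta_k\ell_k.$$

The next unit step is $-(P_{k+1}/\gamma_k)\ell_k+W_k(e_{k+1}-\zeta_kP_{k+1})z_k$. Since $\ell_{k+1}=(1-\zeta_kD)\ell_k+Dz_k$, we obtain (4.3) and (4.4). Evaluating $H_{k+1}$ on $(-t_{k+1},1)$ gives (4.5). Finally, the vector $z$ in (4.6) is orthogonal to the gradient and satisfies $(-t_0,1)z=1$, which proves the last assertion. □

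Let $J=[-\frac1{10},\frac1{10}]$. If $t_k=\delta\omega$ with $\omega\in J$, the fraction in (4.2) equals

$$\chi(\omega)=\frac{100\omega}{1+100\omega^2}.$$

Thus $\zeta_k$, written in terms of $\omega$, is smooth up to and including $\delta=\tau=0$. We have $\chi'>0$ inside $J$, and there is a unique $\omega_*\in(0,\frac1{10})$ with $\chi(\omega_*)=1$. If instead $t_k$ stays away from zero, then $\zeta_k$ is again smooth, and $\zeta_k=-\delta\sigma_k/t_k+O(\delta^2+\tau)$.

By Lemma 4.1, all later unit steps are determined by $t_k$ and

$$Z_k=(u_{k+1},\sigma_k,W_k,e_{k+1}).$$

For $U=\pm1$ put $\bar Z_U=(U,-U,2,1)$. The next lemma describes one cycle. We may choose the sign $V$ with which it ends, and this choice controls the drift of $W$.

**Lemma 4.2.** *Let Assumption (B) hold and let $U,V\in\{\pm1\}$. There are smooth maps $\Omega$, with values in $J$, and $\Psi$, defined for $(Z,t,\delta,\tau)$ near $(\bar Z_U,0,0,0)$, such that the following holds for $\delta,\tau>0$ and $t\in\delta J$.*

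*If step $k$ has $Z_k=Z=(u,\sigma,W,e)$ and $t_k=\delta\Omega$, then three further unit steps give $t_{k+3}=t$ and $Z_{k+3}=\Psi=(u',\sigma',W',e')$. Steps $k,\dots,k+3$ are admissible, and*

$$u'=Ve\sqrt{W/2}+O(\delta+\tau),\qquad \sigma'=-u'+O(\delta+\tau),\qquad e'=e+O(\tau), \tag{4.8}$$

$$W'=W-V\Gamma\delta+O(\tau),\qquad\text{where }10\le\Gamma\le16. \tag{4.9}$$

**Proof.** *Existence.* Take $k=0$, and put $t_0=\delta\omega_0$ and $t_1=\delta\omega_1$. Define $\sigma_1$ and $W_1$ by (4.4) and (4.5), and compute steps 2 and 3 by Lemma 4.1. Two equations remain for $(\omega_0,\omega_1)$, namely (4.3) at $k=0$ and $t_3=t$.

At $\delta=\tau=0$ we have $\sigma_1=-u$, $u_2=0$ and $W_1=W$. Writing $\zeta=\zeta_1=u\chi(\omega_1)$, we find

$$\sigma_2=We\zeta,\quad t_2=\frac1\zeta,\quad W_2=\frac1{\zeta^2},\quad \sigma_3=-\frac{e(W\zeta^2-1)}{\zeta},\quad t_3=\frac{W\zeta^2-2}{\zeta(W\zeta^2-1)}. \tag{4.10}$$

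The first equation reduces to $e+\sigma u\chi(\omega_0)=0$.

For $Z=\bar Z_U$ and $t=0$, both equations are solved by $\omega_0=\omega_*$ and $\omega_1=UV\omega_*$, for which $\zeta=V$. No denominator vanishes there, and the Jacobian in $(\omega_0,\omega_1)$ is diagonal and nonsingular. The implicit function theorem gives $\Omega=\omega_0$ and $\Psi=Z_3$.

For nearby $Z$ and $t=\delta=\tau=0$, (4.10) yields $\zeta=V\sqrt{2/W}$ and

$$\Psi=\big(Ve\sqrt{W/2},\,-Ve\sqrt{W/2},\,W,\,e\big).$$

Together with $e_{j+1}=e_j-\tau\sigma_jt_j$, this proves (4.8). It also shows that, at $\tau=0$ and $t=\delta\omega$, we can write $W'-W=-V\Gamma\delta$ with $\Gamma$ continuous in $(Z,\omega,\delta)$.

*The drift.* We evaluate $\Gamma$ at $Z=\bar Z_U$ and $\delta=0$. Let $\tau=0$ and $\Delta=t_0-t_1$, and write $t_2-t_1=V(1+m)$, where $m=O(\delta)$. All the following identities hold up to $O(\delta^2)$. First,

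$$\gamma_0=1+8U\delta,\quad\gamma_1=1+2U\delta,\quad\gamma_2=1+8V\delta,\quad\zeta_2=-2\delta,\quad P_1=U+3\delta-t_0.$$

Using $\zeta_0=U+O(\delta)$ and $\zeta_1=V+O(\delta)$ in (4.3)–(4.5), we get successively

$$P_2=5\delta+2\Delta,\qquad W_1=2+4U\Delta,$$

$$V\sigma_2=W_1-2VP_2-2m,\qquad W_2=1+2m-2U\delta,$$

$$VP_3=W_1-1-VP_2-3m+12V\delta,\qquad -V\sigma_3=VP_3-6V\delta.$$

Equation (4.3) at $k=2$ reads $-V\sigma_3\,(1+m+V(t_1-t_3))=W_2+2V\delta$. It gives

$$4m=W_1-2-VP_2+2U\delta+4V\delta+V(t_1-t_3).$$

Therefore, by (4.5),

$$\begin{aligned}W_3&=2+4m+2V(t_1-t_3)-2U\delta-12V\delta\\&=2-13V\delta+(4U-2V)\Delta+3V(t_1-t_3).\end{aligned}$$

Since $|t_0|,|t_1|,|t_3|\le\delta/10$, we have $|\Gamma-13|\le\frac95$. Shrinking the neighborhood proves (4.9).

*Admissibility.* The quantities in the linesearch are

$$\frac{\rho_j}{\delta^2}=-\sigma_j(\pi(u_j)-e_jt_j),\qquad \frac{g_{j+1}^Ts_j}{\delta^2}=\sigma_jP_{j+1},$$

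$$\frac{f_{j+1}-f_j}{\delta^2}=\int_{u_j}^{u_{j+1}}\pi(u)\,du-\tfrac12\sigma_jt_j(e_j+e_{j+1}). \tag{4.11}$$

They are continuous at the base point, where they take these values:

| $j$ | $u_j\to u_{j+1}$ | $t_j$ | $\rho_j/\delta^2$ | $(f_{j+1}-f_j)/\delta^2$ | $g_{j+1}^Ts_j/\delta^2$ |
|---|---|---|---|---|---|
| 0 | $2U\to U$ | $0$ | $2$ | $-3/2$ | $-1$ |
| 1 | $U\to0$ | $0$ | $1$ | $-1/2$ | $0$ |
| 2 | $0\to2V$ | $V$ | $2$ | $0$ | $2$ |
| 3 | $2V\to V$ | $0$ | $2$ | $-3/2$ | $-1$ |

Steps 0, 1 and 3 satisfy (1.4) strictly with reference value $f_j$. Step 2 satisfies it strictly with reference value $f_1$, because $M_0\ge1$ and $2\epsilon_1<\frac12$.

Steps 1 and 2 satisfy (1.5) strictly. Steps 0 and 3 have limiting ratio $g_{j+1}^Ts_j/g_j^Ts_j=\frac12$ and Euclidean length $O(\delta)$. They satisfy (1.5) near the base point if $\epsilon_2>\frac12$ or $p>0$. □

We now join many cycles. The method is Hadamard's graph transform (see [18, Section 6.2]), combined with a choice of sign in each cycle.

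**Lemma 4.3.** *Under Assumption (B) there is $c_0>0$ with the following property. Let $0<\delta,\tau\le c_0$. Let $Z^0:J\to\mathbb R^4$ have Lipschitz constant at most $c_0$ and values within $c_0$ of $\bar Z_1$.*

*Then there is $\omega\in J$ such that, if $Z_k=Z^0(\omega)$ and $t_k=\delta\omega$, step $k$ and the next $3\lfloor c_0/\tau\rfloor$ unit steps are admissible. They satisfy*

$$|u_j|,\,|\sigma_j|,\,|t_j|\le3,\qquad |e_j-1|\le\tfrac14,\qquad \rho_j\le3s_j^Ty_j. \tag{4.12}$$

**Proof.** Fix compact convex neighborhoods on which Lemma 4.2 holds for all four sign pairs. Let $C_1\ge1$ be a Lipschitz constant for the maps $\Omega$ and $\Psi$ there. All constants below are independent of $c_0$.

We construct curves $Z^i:J\to\mathbb R^4$ with Lipschitz constants at most $2C_1c_0$, each lying in the fixed neighborhood of some $\bar Z_U$. Denote their last two components by $W^i$ and $e^i$. Given $Z^i$, choose $V=1$ if $W^i(0)\ge2$, and $V=-1$ otherwise.

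Suppose that $2C_1^2c_0\le\frac12$. For each $\omega'\in J$, the map

$$\omega\mapsto\Omega(Z^i(\omega),\delta\omega',\delta,\tau)$$

is a contraction of $J$ with factor at most $\frac12$. Its fixed point $h_i(\omega')$ has Lipschitz constant at most $2C_1\delta$ in $\omega'$. Put

$$Z^{i+1}(\omega')=\Psi\big(Z^i(h_i(\omega')),\delta\omega',\delta,\tau\big).$$

The Lipschitz constant of this curve is at most $C_1(4C_1^2c_0\delta+\delta)\le2C_1c_0$.

We check that the new curve stays in the required neighborhood. If $V(W^i(\omega)-2)\ge0$, the drift in (4.9) is directed towards 2 and overshoots by at most $16\delta$. Otherwise 2 lies between $W^i(\omega)$ and $W^i(0)$, so $|W^i(\omega)-2|=O(c_0)$. In both cases,

$$\max_J|W^{i+1}-2|\le\max\Big\{\max_J|W^i-2|,\ Cc_0\Big\}+C\tau.$$

Consequently $|W^i-2|$ and $|e^i-1|$ are $O(c_0+i\tau)$. By (4.8), $Z^{i+1}$ is within $O(c_0)$ of $\bar Z_V$ as long as $i\le c_0/\tau$.

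For small $c_0$ the construction therefore continues up to $I=\lfloor c_0/\tau\rfloor$, and the table gives (4.12). The value $\omega=h_0\circ\cdots\circ h_{I-1}(0)$ has the stated property. □

It remains to reach these cycles from an almost exact Hessian. This requires reducing $W$ from $1/\tau$ to about 2, which we do with one large uphill step.

**Lemma 4.4.** *Let Assumption (B) hold and fix $\eta\in(0,\frac14]$. If $\tau$ and $\delta/\sqrt\tau$ are small enough, there are initial data, indexed by $\omega\in J$, with $u_0=1/(\eta\sqrt\tau)$, such that the unit steps $0,\dots,3$ are admissible and the next unit step has $t_4=\delta\omega$.*

*As $\tau\to0$ and $\delta/\sqrt\tau\to0$, the Lipschitz constant of $\omega\mapsto Z_4$ tends to zero. Moreover, uniformly in $\omega$,*

$$Z_4\to\bar Z_1,\qquad \tilde B_0\to\begin{pmatrix}1&-\eta\\-\eta&1+\eta^2\end{pmatrix},$$

$$e_j\to1\quad(0\le j\le4),\qquad \tau u_j^2\to0\quad(1\le j\le4).$$

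**Proof.** *Parameters.* Put $\varrho=\sqrt{2\tau}$, and let $\lambda$ be the positive root of $\lambda^2=2\varrho+2\delta\lambda/\varrho$. Then $\lambda\to0$ in the stated limit. Set

$$a=2\varrho/\lambda^2\in(0,1),\qquad b=1-a,\qquad \mu=a\lambda/2.$$

We have

$$\tau=\tfrac12\mu^2\lambda^2,\qquad \delta=\tfrac12b\mu\lambda^2,\qquad u_0=\frac{\sqrt2}{\eta\mu\lambda}.$$

Choose $u_1=\lambda$, $e_1=1$ and $W_0=1/\tau$. Introduce unknowns $\xi,S,T,\xi'$ by

$$t_0=\delta\mu\xi,\qquad \sigma_1=S/\mu,\qquad t_1=t_0+\lambda T,\qquad t_2=\delta\mu\xi'.$$

We write $Y\simeq Y^0$ if $Y$ extends smoothly in $(\xi,S,T,\xi',a,\lambda)$ to $\lambda=0$ and equals $Y^0$ there. Here $a$ ranges over all of $[0,1]$, $S$ and $T$ are near 1, and $\xi,\xi'$ are bounded.

*Steps 1 and 2.* We have $\delta u_0,\delta u_1,\delta u_2\simeq0$ and $\tau\sigma_0t_0,\tau\sigma_1t_1\simeq0$. Hence $\gamma_0,\gamma_1,\vartheta_0,\vartheta_1,e_0,e_2\simeq1$. Using $\delta\sigma_1=\frac12bS\lambda^2$ and (4.2), we obtain

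$$\lambda\zeta_0\simeq X:=\frac{100\sqrt2\,\xi}{\eta},\qquad \frac{P_1}\lambda\simeq1,\qquad \frac{\zeta_1}\lambda\simeq-\frac{bS}{2T},\qquad \mu P_2\simeq S.$$

When (4.4) holds at $k=0$, formula (4.5) becomes

$$W_1=\frac{\lambda^2T^2}{\gamma_0}+\frac{2(P_1/\lambda)^2}{\gamma_0^2S^2}\simeq\frac2{S^2}.$$

Use this expression for $W_1$, and define $\sigma_2$ by (4.4) at $k=1$. Then $\mu\sigma_2\simeq-S$.

Three equations remain. They are (4.3) at $k=0$ multiplied by $\tau$, (4.4) at $k=0$ divided by $\sigma_1$, and (4.3) at $k=1$ multiplied by $\mu/\lambda=a/2$. All three are smooth, and at $\lambda=0$ they read

$$X=1,\qquad XT=1,\qquad ST=\frac a{S^2}+\frac bT.$$

They have the solution $X=T=S=1$. The Jacobian in $(X,T,S)$ is triangular with diagonal $1,1,1+2a$. By the implicit function theorem and compactness of $[0,1]$, they determine $\xi,S,T$ as smooth functions of $(\xi',a,\lambda)$ for small $\lambda$. Along this solution,

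$$W_2\simeq2,\qquad \gamma_2\simeq1,\qquad e_3\simeq1,\qquad \zeta_2\simeq100\xi'.$$

We also need $u_3\simeq0$, which involves cancellation between $\sigma_1$ and $\sigma_2$. Put $\Pi=(\pi(u_2)-\pi(u_1))/\sigma_1$. This is an average of $\phi''$, so $\Pi\simeq1$. Equations (4.4) and (4.7) at $k=1$ give

$$\Pi(\sigma_1+\sigma_2)=e_2t_1-\pi(u_1)-(A_1-\gamma_1\zeta_1t_2)\sigma_2.$$

Here $t_2/\mu\simeq0$. Also $A_1/\mu\simeq0$, because $\delta/\lambda=\frac12b\mu\lambda$ and

$$A_1=\frac{\vartheta_1\,\delta\sigma_1\,(\delta/\lambda)^2}{(\delta/\lambda)^2+100(t_1/\lambda)^2}.$$

Since $\mu\sigma_2$ is smooth, it follows that $u_3=\lambda+\sigma_1+\sigma_2\simeq0$.

*Steps 3 and 4.* For $\zeta_2$ near 1, these steps are smooth functions of $u_3,e_3,t_2,W_2,\gamma_2,\zeta_2,\delta,\tau$. At $\lambda=0$ they are given by (4.10), with the indices increased by one and with $W=2$, $e=1$, $\zeta=100\xi'$.

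Thus the equation $t_4=t$ can be solved smoothly for $\xi'$ near $\frac1{100}$. The resulting $Z_4$ is a smooth function of $(t,a,\lambda)$ and equals $\bar Z_1$ at $t=\lambda=0$. Setting $t=\delta\omega$ proves the assertions on $Z_4$, with Lipschitz constant $O(\delta)$. The assertions on $e_j$ and $u_j$ follow as well, since $\tau u_2^2=O(\lambda^2)$.

*The initial matrix.* We have $Q/u_0\to1$ and $\sigma_0/u_0\to-1$, so (4.6) applies. It gives

$$\tilde B_0^{-1}=\operatorname{diag}(1,\sqrt\tau)\,H_0\operatorname{diag}(1,\sqrt\tau)\to(1,0)^T(1,0)+(\eta,1)^T(\eta,1).$$

The inverse of this limit is the stated matrix.

*Admissibility.* We use (4.11), noting that $\sigma_1\to\infty$ and $\sigma_1/u_0\to0$. For $j=0$ and $j=2$,

$$\rho_j\sim\delta^2u_j^2,\qquad f_j-f_{j+1}\sim\tfrac12\rho_j,\qquad g_{j+1}^Ts_j=o(\rho_j),$$

so both steps are admissible.

For $j=1$ and $j=3$ we have $g_{j+1}^Ts_j>0$, so (1.5) holds. For these two steps, $\rho_j$ and $|f_{j+1}-f_j|$ are $o(f_{j-1}-f_j)$. Hence (1.4) holds with reference value $f_{j-1}$. □

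**Theorem 4.5.** *Let Assumption (B) hold and let $\eta\in(0,\frac14]$. There is $c>0$, depending only on $\phi$, $\eta$ and the linesearch parameters, with the following property. Whenever*

$$\frac1{c\sqrt\kappa}\le r\le c,$$

*there are $x_0$ and a symmetric positive definite $B_0$ with*

$$r\le r_0\le2r,\qquad \|\tilde B_0-I\|\le2\eta,$$

*for which the first $N=\lceil cr\sqrt\kappa\,\rceil$ steps of Algorithm 2.1 are unit steps and*

$$\tfrac12\eta r\le r_k\le2\eta r\qquad(1\le k\le N). \tag{4.13}$$

*These runs satisfy the hypotheses of Theorem 3.3 with $K$ independent of $r$ and $\kappa$.*

**Proof.** Choose

$$\tau=\frac{10}{\eta r\sqrt\kappa},\qquad \delta=\eta r\sqrt\tau.$$

Then $\kappa=100/(\tau\delta^2)$, $\tau\le10c/\eta$ and $\delta/\sqrt\tau\le\eta c$. For small $c$, Lemma 4.4 applies and its curve $\omega\mapsto Z_4$ satisfies the hypotheses of Lemma 4.3. Take the value of $\omega$ supplied by that lemma, with the corresponding initial data.

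All unit steps with index at most $4+3\lfloor c_0/\tau\rfloor$ are admissible, so Algorithm 2.1 takes them. This range contains $0,\dots,N$ if $c\le c_0\eta/10$. The limit matrix in Lemma 4.4 is within $\eta+\eta^2<2\eta$ of $I$. By (4.1),

$$r_k=\eta r\sqrt{e_k^2+\tau u_k^2}.$$

Since $\tau u_0^2=\eta^{-2}$, this gives $r\le r_0\le2r$. Lemma 4.4 and (4.12) give (4.13).

Finally, every step satisfies $\rho_k\le3s_k^Ty_k$. We have $\|s_k\|_G^2=O(r^2)$ for $k\le3$, and $\|s_k\|_G^2=\delta^2\sigma_k^2(1+\tau t_k^2)=O(\delta^2)$ afterwards. As $N\delta^2=O(\delta^2/\tau)=O(r^2)$, condition (3.2) holds. The other hypotheses of Theorem 3.3 follow from the bounds above for small $c$. □

Two further lower bounds follow from the construction. The first shows that starting with the exact Hessian does not remove the delay.

**Corollary 4.6.** *Let Assumption (B)(ii) hold. For every $\varepsilon>0$ there is $c>0$ such that, for every large $\kappa$, there are a smooth uniformly convex $f$ on $\mathbb R^2$ with $\operatorname{cond}G=\kappa$ and a point $x_0\ne x^*$ with the following properties. Assumption (A) holds with $Lr_0\le\varepsilon$. With $B_0=\nabla^2f(x_0)$, Algorithm 2.1 takes unit steps and has $r_k\ge cr_0$ for all $k<c\sqrt\kappa$.*

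**Proof.** Apply Theorem 4.5 with fixed small $\eta\le\frac18$ and fixed small $r\le\eta/L$. Then $E=B_0-\nabla^2f(x_0)$ satisfies $\|\tilde E\|\le4\eta$. Let $h$ be a fixed smooth function that equals 1 near 0 and vanishes on $[\frac12,\infty)$. Add to $f$ the function

$$\tfrac12\,h\big(\|x-x_0\|_G/r\big)\,(x-x_0)^TE(x-x_0).$$

In the $G$-norm its second and third derivatives are $O(\eta)$ and $O(\eta/r)$. For small $\eta$ the sum is uniformly convex, and it satisfies Assumption (A) with $Lr_0=O(\eta)$. Its Hessian at $x_0$ is $B_0$.

By (4.13), the support of the added term avoids $x^*,x_1,\dots,x_N$. Its value and gradient vanish at $x_0$. Hence $x^*$, $G$ and the first $N$ steps are unchanged. □

**Corollary 4.7.** *Under Assumption (B) there is $c>0$ such that, for every large $\kappa$, some initial data with $x_0\ne x^*$ make Algorithm 2.1 take unit steps with $r_k\ge r_0/2$ for all $k\le c\kappa$. Here $r_0$ and $\|\tilde B_0-I\|$ need not be small.*

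**Proof.** Apply Lemma 4.3 with $k=0$, $\delta=c_0$, $\tau=100/(c_0^2\kappa)$ and the constant curve $Z^0=\bar Z_1$. Take $H_0$ from (4.6), and use (4.1) and (4.12). □

## 5. Comparison of the methods

Let Assumption (B) hold, and fix $\eta\le\frac14$ with $2\eta\le c_1$. In Theorem 4.5 take $r=R/\sqrt\kappa$, with a constant $R$ so large that $N\ge4$. Then $r_4\ge r_1/4$, which is incompatible with (3.1). So the radius in Theorem 3.2 is optimal up to a constant factor.

If instead $r$ is fixed and small, Theorem 3.2 applies to BFGS, while MBFGS stagnates for $\Omega(\sqrt\kappa)$ steps from the same data. The table summarizes the worst cases for $n=2$, fixed $L$, small $\|\tilde B_0-I\|$, and linesearch parameters as in (B)(ii).

| | Nonmonotone BFGS | Nonmonotone MBFGS |
|---|---|---|
| Radius on which (3.1) is guaranteed | at least a constant | $\Theta(\kappa^{-1/2})$ |
| Steps to reduce a small error $r\gg\kappa^{-1/2}$ by a fixed large factor | $O(1)$ | $\Omega(r\sqrt\kappa)$ |

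The loss is caused by the direction of the correction. The vector

$$y_k^*=\Big(1+\frac{A_k\|s_k\|^2}{s_k^Ty_k}\Big)y_k,$$

which underlies Yuan's method [19], gives the same curvature $s_k^Ty_k^*$ as (1.3). Near $x^*$ it satisfies $\|G^{-1/2}(y_k^*-y_k)\|=O(L\|s_k\|_G^2)$. The proof of Theorem 3.2 therefore applies to it without the factor $\sqrt\kappa$.

The results have three limits. First, the initial data in Section 4 are finely tuned, so the bounds say nothing about typical runs. Second, the constructed runs use the memory in (1.4) at the uphill step and once in every cycle, and we prove no lower bound outside (B)(ii). Third, the matching upper bound on the delay requires (3.2), and we do not know whether other nonmonotone runs can stagnate for longer.
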